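# KAM Theory Meets Overfitting: The Critical Sample Size for Invariant Tori of Fourier-Feature Hamiltonian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian neural network trained on noisy data is a random perturbation of the true system. We determine, up to a constant factor, the sample size at which this perturbation destroys quasi-periodic motion. The target is an analytic nondegenerate integrable system with $d\ge2$ degrees of freedom. The network has one hidden layer of fixed Fourier features of bandwidth $K$ in $m$ variables, where $m=2d$ if the whole Hamiltonian is learned and $m=d$ if only a potential is. Its output layer is fitted by least squares to $n\ge K^{m+1}$ uniformly sampled values of the vector field with Gaussian noise. Let $L$ be the variance part of the test error. We prove that the expected fraction of the integrable region not covered by KAM tori is $O((LK^{3d-2})^{1/4}+K^{-1/2})$. Conversely, if $LK^{3d-2}\to\infty$ while $L\le K^{-1-\varepsilon}$, the fraction covered by invariant Lipschitz Lagrangian graphs tends to zero, and the rescaled actions converge to a Brownian motion. At a fixed noise level the critical sample size is therefore $K^{m+3d-2}$, far above the size at which the learned vector field becomes uniformly accurate.

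## 1 Introduction

A Hamiltonian neural network (HNN) models the equation
$$\frac{du}{dt}=S\frac{\partial H}{\partial u},\qquad S=\begin{pmatrix}O&I\\-I&O\end{pmatrix},$$
by replacing $H$ with a network $H_{\rm NN}$ (Greydanus, Dzamba, and Yosinski 2019). The model conserves its own energy exactly. This does not guarantee the right long-time behavior, since a Hamiltonian system close to an integrable one can be chaotic.

Chen, Matsubara, and Yaguchi (2022) asked whether an HNN with non-zero training loss keeps the quasi-periodic motions of an integrable target. They bounded $\sup|H-H_{\rm NN}|$ by statistical learning theory and compared this bound with the threshold of the Kolmogorov–Arnold–Moser (KAM) theorem. That threshold involves many derivatives of the error, so the admissible error must depend on the size of the network. Their analysis leaves this dependence open, and it does not say whether training ever destroys the tori.

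We answer both questions for networks with fixed Fourier features and a least-squares output layer, under uniform sampling and Gaussian noise. Let $K$ be the bandwidth, $P$ the number of parameters, and $\sigma^2$ the noise variance. The test error is essentially $L=\sigma^2P/n$. The fate of the tori is decided by
$$\Lambda=LK^{3d-2}.$$

The exponent can be guessed from the resonance overlap criterion of Chirikov (1979). On a given torus, the error has about $K^d$ Fourier coefficients, each of size $(LK^{-d-2})^{1/2}$. Each opens a resonance whose width is the square root of this size, and the widths add up to $\Lambda^{1/4}$.

Known KAM theorems do not reach this threshold. They need the error to be small in $C^r$ with $r\ge2d$, which here means $L\ll K^{2-4d}$ and costs $K^d$ times as many samples. Known counterexamples do not apply either, because they are specially designed perturbations, whereas our error is produced by the data.

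Our contributions are the following. All of them concern the training problem above, with an analytic nondegenerate integrable target and $n\ge K^{m+1}$.

1. **Persistence.** KAM tori cover all but an expected fraction $O(\Lambda^{1/4}+K^{-1/2})$ of the integrable region (Theorem 2).
2. **Breakdown.** If $\Lambda\to\infty$ and $L\le K^{-1-\varepsilon}$, invariant Lipschitz Lagrangian graphs cover a vanishing fraction, and the actions diffuse (Theorem 3). Convexity is not assumed.
3. **Sample size.** For fixed $\sigma$ and $n\ge K^{m+1+\varepsilon}$, the transition occurs at $n\asymp K^{m+3d-2}$ (Corollary 1). With two degrees of freedom, this is $n\asymp P^2$ for a general Hamiltonian and $n\asymp P^3$ for a potential.

## 2 Related work

**Learning Hamiltonians.** Hu, Ortega, and Yin (2024) give error bounds for kernel estimators of Hamiltonians. Models with fixed features and a trained output layer are used by Smith and Egeland (2024) and Frank and Gottwald (2026). These works address the accuracy of the learned system. The closest work on its invariant tori is that of Chen, Matsubara, and Yaguchi (2022), discussed above.

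**Deterministic KAM theory.** A set of tori of positive measure survives perturbations that are small in $C^r$ with $r>2d$ (Bounemoura 2018; Koudjinan 2020). Cheng and Wang (2013) destroy any one torus by a perturbation that is small in $C^r$ with $r<2d$. They also describe Herman's destruction of all Lagrangian tori for $r<d+1$. Our KAM lemma follows Kolmogorov's scheme and uses the small-divisor sum of Rüssmann (1976). Measuring the error in $L^2$ on complex strips is an idea also used by Pöschel (2021).

**Random perturbations.** The overlap criterion has been studied numerically for maps with random phases (Frahm and Shepelyansky 2009), and rigorously in a special perturbative model (Fejoz and Guardia 2023). Enciso, Peralta-Salas, and Romaniega (2022) prove that tori and horseshoes coexist for certain random potentials. Brownian limits for particles in random fields go back to Kesten and Papanicolaou (1980). For many overlapping waves in one dimension, see Bénisti and Escande (1997) and Elskens and Pardoux (2010). Our rescaling in Section 4.4 is the analogue of theirs.

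To exclude tori we use a Maslov-index form of the conjugate-point test of converse KAM theory (Arnold 1985; MacKay, Meiss, and Stark 1989). We know of no earlier matching bounds for the persistence and the breakdown of tori in a trained model.

## 3 Brief introduction to invariant tori and the KAM theory

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Tori carry their Haar probability measure, and $|\cdot|_{\mathbb T}$ is the distance to $0$ on a torus. Consider a Hamiltonian on $\mathbb T^d\times B$, where $B\subset\mathbb R^d$ is an open ball, with coordinates $(\theta,I)$.

**Definition 1.** A *primary torus* is an invariant graph $\{I=f(\theta)\}$, where $f:\mathbb T^d\to B$ is Lipschitz and $f\cdot d\theta$ is closed. It is a *KAM torus* if $f$ is real-analytic and the flow on it is analytically conjugate to a Diophantine linear flow.

The frequency of a KAM torus is the mean velocity of $\theta$ on it. KAM tori with different frequencies are disjoint. We use the following classical result.

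**Theorem 1 (density of KAM tori).** *Let $H=\omega\cdot y+\frac12y\cdot G(\theta)y+O(|y|^3)$ be real-analytic near $\mathbb T^d\times\{0\}$. Suppose that $\omega$ is Diophantine and $\bar G=\int G\,d\theta$ is invertible. As $r\to0$, there are KAM tori with frequencies in the ball $B_r(\omega)$, converging uniformly to $\{y=0\}$ in $C^1$, whose union has volume at least $(1-o(1))|B_r(\omega)|/|\det\bar G|$.*

Indeed, one Birkhoff step makes $G$ constant. Replacing $y$ by $ry$ and $H$ by $H/r^2$ gives an $O(r)$ perturbation of $\omega\cdot y/r+\frac12y\cdot\bar Gy$ on $\{|\bar Gy|<1\}$. The theorem of Pöschel (1982) applies with constants independent of the linear term. See Bounemoura (2014, Section 2) for this reduction.

We also need a KAM theorem that is uniform on large tori. On $\mathbb R^d/2\pi K\mathbb Z^d$, put $D_s=\{|\operatorname{Im}x|_\infty<s\}$ and
$$\|f\|_s^2=\int_{|\beta|_\infty<s}\int|f(x+i\beta)|^2\,dx\,d\beta .$$

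**Lemma 1.** *Suppose that*
$$|\kappa\cdot\varpi|\ge(1+|\kappa|_1)^{-d}\qquad(0\ne\kappa\in K^{-1}\mathbb Z^d).\tag{1}$$
*Let $A$ be symmetric and invertible. Let $H$ be real-analytic on the complex domain $D_2\times\{|y|<1\}$, with $H(x,0)=e+a(x)$ and $\partial_yH(x,0)=\varpi+b(x)$ for a constant $e$. Assume that*
$$\|a\|_2,\quad\|b\|_2,\quad\sup|\partial_y^2H-A|\ \le\ \eta\le\eta_0 .$$
*Then there is a real-analytic symplectic map $\Psi(x,y)=(\psi(x),p(x)+D\psi(x)^{-\top}y)$, where $\psi$ is a diffeomorphism and $|\psi-\mathrm{id}|+|p|\le C\eta$, such that*
$$H\circ\Psi=e'+\varpi\cdot y+O(|y|^2),\qquad|\partial_y^2(H\circ\Psi)-A|\le C\eta .$$
*The constants $\eta_0>0$ and $C$ depend only on $d$ and on bounds for $|A|$ and $|A^{-1}|$.*

The proof is in Appendix A.

We next describe an obstruction to tori. If the columns of $\binom UY$ form a basis of a Lagrangian plane, we call this matrix a *frame*. In that case $\det(U+iY)\neq0$.

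**Definition 2.** A continuous path $\Xi(s)$, $0\le s\le1$, of symplectic matrices with $\Xi(0)=\mathrm{Id}$ is *blocking* if, for every frame transported by $\Xi$, the continuous argument of $\det(U+iY)$ changes by more than $d\pi$ in absolute value between $s=0$ and $s=1$.

It suffices to test frames with $U+iY$ unitary. These form a compact set, so blocking is an open condition in the uniform topology.

**Lemma 2.** *(a) Along an orbit on a primary torus, the linearized flow is not blocking on any time interval, even after constant rescalings of $\theta$, $I$ and $t$.*

*(b) If $A$ is symmetric and $\ell\cdot A\ell\ne0$, the fundamental matrix of $U'=AY$, $Y'=-c\,\ell\ell^\top U$ is blocking for some real $c$.*

*Proof.* (a) At almost every point, the torus has a Lagrangian tangent plane. By invariance, all images of this plane lie in the cone $|\delta I|\le\operatorname{Lip}(f)|\delta\theta|$. Taking limits gives a plane with this property at every point of the torus. Its frame has $U(s)$ invertible for all $s$, so
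$$\det(U+iY)=\det U\prod_j(1+i\lambda_j),$$
where the $\lambda_j$ are the eigenvalues of the symmetric matrix $YU^{-1}$. The sign of $\det U$ is constant, and each other factor has argument in $(-\pi/2,\pi/2)$. The total change is less than $d\pi$.

(b) The functions $Q_1=\ell\cdot U$ and $P_1=\ell\cdot AY/(\ell\cdot A\ell)$ are canonically conjugate. The Hamiltonian is the sum of the commuting functions
$$H_1=\tfrac12(\ell\cdot A\ell)P_1^2+\tfrac12cQ_1^2,\qquad H_2=\tfrac12Y\cdot AY-\tfrac12(\ell\cdot A\ell)P_1^2 .$$
Choose $c\,\ell\cdot A\ell=(2\pi j)^2$ with $j\in\mathbb N$. The flow of $H_1$ is then a loop, conjugate in the connected symplectic group to $j$ full rotations of one coordinate plane. It changes the argument by $\pm2\pi j$ for every frame. The flow of $H_2$ does not depend on $j$, and by compactness it changes the argument by a bounded amount. The full path is homotopic, with fixed endpoints, to one flow followed by the other. Take $j$ large. ∎

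## 4 Main Results

### 4.1 The model and its critical sample size

The Hamiltonian contains an unknown function $V\in C^\infty(\mathbb T^m)$ of variables $z$. We treat two cases together, with $d\ge2$.

- **Full model.** The phase space is $\mathbb T^{2d}$, $z=(q,p)$, $m=2d$, and $H=V(q,p)$.
- **Potential model.** The phase space is $\mathbb T^d\times\mathbb R^d$, $z=q$, $m=d$, and $H=\frac12|p|^2+V(q)$.

A system on a bounded region of $\mathbb R^{2d}$ becomes a full model after scaling and cutting off $H$ outside the region.

**Assumption 1.** There is a real-analytic symplectic embedding $\Phi$ of a neighborhood of $\mathbb T^d\times\bar B$ into phase space such that $H\circ\Phi=h(I)$, with $h$ real-analytic. The frequency map $\omega=\nabla h$ is a diffeomorphism from a neighborhood of $\bar B$ onto its image. For almost every $I$, some $\ell\perp\omega(I)$ satisfies $\ell\cdot\nabla^2h(I)\ell\ne0$. In the potential model, $\theta\mapsto q(\theta,I)$ is a diffeomorphism for each $I\in\bar B$.

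The condition on $\ell$ is automatic for $d\ge3$, and for $d=2$ it is isoenergetic nondegeneracy. In both models $z(\cdot,I)$ is an embedding, bi-Lipschitz uniformly in $I$, and $V$ is analytic near $z(\mathbb T^d\times\bar B)$. The map $\Phi$ is not used in training.

Let $\mathcal V$ be the space of real trigonometric polynomials on $\mathbb T^m$ with frequencies $0<|k|\le K$. This is a network with one sinusoidal hidden layer and $P=\dim\mathcal V\asymp K^m$ trainable weights.

**Assumption 2.** The data are $(z_i,\nabla V(z_i)+\sigma\zeta_i)$, $i=1,\dots,n$, with $n\ge K^{m+1}$ and $\sigma>0$. The $z_i$ are uniform on $\mathbb T^m$, the $\zeta_i$ are standard Gaussian in $\mathbb R^m$, and all are independent. The function $V_{\rm NN}$ minimizes
$$\frac1n\sum_i|\nabla g(z_i)-\nabla V(z_i)-\sigma\zeta_i|^2\qquad\text{over }g\in\mathcal V .$$

This is the usual HNN loss. Ties are broken by minimal norm. Let $H_{\rm NN}$ be $H$ with $V$ replaced by $V_{\rm NN}$, and set
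$$L=\sigma^2P/n,\qquad\Lambda=LK^{3d-2}.$$

Let $\rho$ and $\rho_{\rm KAM}$ be the fractions of $\mathbb T^d\times B$ covered by primary tori and by KAM tori of $H_{\rm NN}\circ\Phi$. Thus $\rho_{\rm KAM}\le\rho$. By the Arzelà–Ascoli theorem, both unions are $\sigma$-compact jointly in the weights and the point, so these fractions are random variables. Constants never depend on $K$, $n$ or $\sigma$.

**Theorem 2 (persistence).** *Under Assumptions 1 and 2,*
$$\mathbb E[1-\rho_{\rm KAM}]\le C\big(\Lambda^{1/4}+K^{-1/2}\big).$$

**Theorem 3 (breakdown).** *Under Assumptions 1 and 2, fix the target and $\varepsilon>0$. Consider a sequence of training problems with $\Lambda\to\infty$ and $L\le K^{-1-\varepsilon}$.*

*(i) $\mathbb E\rho\to0$.*

*(ii) Put $\tau=(KL)^{-1/3}$. Draw the initial point uniformly from $\mathbb T^d\times B$, independently of the data, and stop its orbit if it leaves this region. Then $I(0)$ and the process $s\mapsto K\tau\,(I(\tau s)-I(0))$ converge jointly in law, locally uniformly in $s$. Given $I(0)$, the limit is a Brownian motion with nondegenerate covariance in the hyperplane $\omega(I(0))^\perp$.*

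Since the sequence is arbitrary, (i) says that $\mathbb E\rho$ is as small as we wish once $\Lambda$ exceeds a constant, provided $L\le K^{-1-\varepsilon}$. The two theorems therefore match up to a constant factor.

**Corollary 1.** *Under Assumptions 1 and 2, fix $\sigma,\varepsilon>0$ and let $K\to\infty$ with $n\ge K^{m+1+\varepsilon}$. Then $\sup|\nabla V_{\rm NN}-\nabla V|\to0$ in probability. Moreover, in probability,*
$$\rho_{\rm KAM}\to1\ \text{ if }\ \frac n{K^{m+3d-2}}\to\infty,\qquad\rho\to0\ \text{ if }\ \frac n{K^{m+3d-2}}\to0 .$$

The first assertion follows from Lemmas 3 and 4(b) below. The others follow from $\Lambda\asymp K^{m+3d-2}/n$.

### 4.2 Error analysis of the trained model

We may assume that $V$ has mean zero. The notation $O(K^{-\infty})$ means $O(K^{-j})$ for every $j$.

**Lemma 3.** *With probability $1-O(K^{-\infty})$, the points $z_i$ have the following property. Conditionally on them, $V_{\rm NN}-V=W+R$, where:*

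- *$R$ is deterministic. It and each of its derivatives are $O(K^{-\infty})$ on $\mathbb T^m$, and on the complex $c/K$-neighborhood of $z(\mathbb T^d\times\bar B)$ for each fixed $c$.*
- *$W$ is a centered Gaussian element of $\mathcal V$. Uniformly over complex linear functionals $\mathfrak l$,*
$$\mathbb E|\mathfrak l(W)|^2=\big(1+O(K^{-1/4})\big)\frac LP\sum_{0<|k|\le K}\frac{|\mathfrak l(e^{ik\cdot z})|^2}{|k|^2}.\tag{2}$$

*Proof.* Give $\mathcal V$ the inner product $\int\nabla g\cdot\nabla g'$, and let $\Gamma$ be the empirical Gram operator. It is an average of $n$ independent positive semidefinite operators, each with mean $\mathrm{Id}$ and trace $P$. The matrix Chernoff inequality (Tropp 2012) gives
$$\mathbb P(\|\Gamma-\mathrm{Id}\|>t)\le2Pe^{-t^2n/(3P)}\qquad(0<t<1).$$
Take $t=K^{-1/4}$ and assume that $\|\Gamma-\mathrm{Id}\|\le t$.

Let $V_K$ be the Fourier truncation of $V$. The normal equations give $V_{\rm NN}=V_K+R_0+W$. Here $W$ is Gaussian with covariance $(\sigma^2/n)\Gamma^{-1}$, which proves (2). The term $R_0\in\mathcal V$ has norm at most $C\sup|\nabla(V-V_K)|=O(K^{-\infty})$.

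Put $R=R_0+V_K-V$. All its derivatives are $O(K^{-\infty})$ at real points. On the stated complex neighborhood, each derivative of $V$, $V_K$ and $R_0$ is bounded independently of $K$. Taylor's formula of arbitrarily high order gives the claim. ∎

In particular, the conditional expected test error is $(1+o(1))L+O(K^{-\infty})$. From now on we condition on such points $z_i$. All estimates are uniform in them. Write $w(\theta,I)=W(z(\theta,I))$.

**Lemma 4.** *(a) For a complex measure $\mu$ on $\mathbb T^m$ and $|\alpha|\ge1$, with $C$ independent of $\alpha$,*
$$\mathbb E\Big|\int\partial^\alpha W\,d\mu\Big|^2\le CLK^{2|\alpha|-2}\iint(1+K|z-z'|_{\mathbb T})^{-d-1}\,d|\mu|(z)\,d|\mu|(z').$$

*(b) Fix $c$. On $\{|\operatorname{Im}z|\le c/K\}$ we have $\mathbb E|\nabla W(z)|^2\le CL$. With probability $1-O(K^{-\infty})$, $|\nabla W|\le(KL)^{1/2}$ on this whole strip.*

*(c) The Fourier coefficients $F_k$ of $\nabla_\theta w(\cdot,I)$ satisfy, for all scalars $c_k$ and uniformly in $I\in\bar B$,*
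$$\mathbb E\Big|\sum_kc_kF_k\Big|^2\le CLK^{-d}\sum_k|c_k|^2e^{-8|k|_1/K}.$$

*Proof.* (a) In (2), bound the indicator of $|k|\le K$ by $\chi(k/K)$, where $\chi\ge0$ is smooth and compactly supported. Poisson summation gives
$$\Big|\sum_k\chi(k/K)e^{ik\cdot z}\Big|\le CK^m(1+K|z|_{\mathbb T})^{-d-1}.$$

(b) The variance bound follows from (2). For even $j$, the mean value inequality bounds $\sup|\nabla W|^j$ by $CK^m$ times the average of $|\nabla W|^j$ on a strip twice as wide. This average has expectation at most $C_jL^{j/2}$. Apply Markov's inequality with $j$ large.

(c) By (a), the bi-Lipschitz property of $z(\cdot,I)$, and Schur's test,
$$\mathbb E\Big|\int g(\theta)\,\partial^\alpha W(z(\theta,I))\,d\theta\Big|^2\le CLK^{2|\alpha|-2-d}\|g\|_{L^2}^2 .$$
For $|\beta|_\infty\le4/K$ we have $z(\theta+i\beta,I)-z(\theta,I)=O(1/K)$. Expand $\nabla W$ in its Taylor series at $z(\theta,I)$ and sum the preceding bounds by Minkowski's inequality. This gives
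$$\mathbb E\Big|\int g(\theta)\nabla_\theta w(\theta+i\beta,I)\,d\theta\Big|^2\le CLK^{-d}\|g\|_{L^2}^2 .$$
Split the $k$'s among the $2^d$ orthants. On each orthant choose $\beta$ with $-k\cdot\beta=4|k|_1/K$, and take $g=\sum c_ke^{-4|k|_1/K}e^{-ik\cdot\theta}$. ∎

### 4.3 KAM theory above the critical sample size

The idea is that one averaging step, estimated in mean square, brings the error within the range of Lemma 1.

*Proof of Theorem 2.* We may assume that $K$ is large and $\Lambda\le1$. Then $L\le K^{-4}$.

**Step 1: small divisors at scale $K$.** For $I\in B$, put $\omega=\omega(I)$, $A=\nabla^2h(I)$, and
$$\gamma(I)=\min\Big\{1,\ \inf_{k\ne0}K^{d-1}|k\cdot\omega|\,(1+|k|_1/K)^d\Big\},\qquad v=\gamma K^{-d}.$$
Summing the volumes of the resonant slabs gives, for $0<t\le1$,
$$|\{\gamma<t\}|\le CtK^{1-d}\sum_{k\ne0}|k|^{-1}(1+|k|/K)^{-d}\le Ct.\tag{3}$$
If $\gamma>0$, then $\omega$ is Diophantine and $\varpi=\omega/v$ satisfies (1).

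**Step 2: averaging.** Let $\varphi$ solve $\omega\cdot\nabla\varphi=\int w(\theta',I)\,d\theta'-w(\cdot,I)$. Consider $|\operatorname{Im}\theta|_\infty\le3/K$. Lemma 4(c) and the small-divisor sum (9) of Appendix A give
$$\mathbb E|\nabla\varphi(\theta)|^2\le CLK^{-d}\sum_{k\ne0}\frac{e^{-2|k|_1/K}}{(k\cdot\omega)^2}\le\frac{CLK^{-d}}{(Kv)^2}=C\frac{\Lambda}{\gamma^4}v^2 .$$
By Lemma 4(b) and $3d-2\ge2d$,
$$\mathbb E|\partial_Iw(\theta,I)|^2\le CL\le C\Lambda K^{-2d}\le C\frac{\Lambda}{\gamma^4}v^2 .$$
Using $L^4$ norms for the normalized measure on this strip, define
$$\eta(I)=K^{-1/2}+v^{-1}\big(\|\nabla\varphi\|_{L^4}+\|\partial_Iw(\cdot,I)\|_{L^4}\big).$$
Both fields are Gaussian, so
$$\mathbb E\,\eta(I)\le K^{-1/2}+C\Lambda^{1/2}\gamma(I)^{-2}.\tag{4}$$

**Step 3: a torus for each good action.** Work on the event of Lemma 4(b), with $c$ large. Call $I$ *good* if $\gamma(I)\ge1/K$, $\operatorname{dist}(I,\partial B)>1/K$, and $\eta(I)\le\eta_1$, where $\eta_1$ is a small constant. For good $I$, the mean value inequality gives
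$$|\nabla\varphi|\le CK^{d/4}v\le CK^{-3/2}\qquad\text{on }|\operatorname{Im}\theta|_\infty\le2/K .$$
Define
$$\tilde H(x,y)=v^{-2}(H_{\rm NN}\circ\Phi)\big(x/K,\ I+\nabla\varphi(x/K)+vy\big).$$
This Hamiltonian describes the learned flow in the time $Kvt$.

By Cauchy's estimate, $|\partial_I^2w|\le CK^{3/2}L^{1/2}\le CK^{-1/2}$. Hence $|\partial_y^2\tilde H-A|\le CK^{-1/2}$ on $D_2\times\{|y|<1\}$. In the expansion at $y=0$, the terms $\omega\cdot\nabla\varphi$ and $w(\cdot,I)$ add up to a constant. In the notation of Lemma 1, Taylor's formula therefore gives
$$|a|\le Cv^{-2}\big(|\nabla\varphi|^2+|\nabla\varphi||\partial_Iw|\big)+O(K^{-\infty}),$$
$$|b|\le Cv^{-1}\big(|\nabla\varphi|+|\partial_Iw|\big)+O(K^{-\infty}).$$
The bias $R$ is negligible here because $v\ge K^{-d-1}$. By Hölder's inequality, $\|a\|_2+\|b\|_2\le C\eta(I)$.

Lemma 1 now yields a KAM torus with frequency $\omega(I)$. It lies within $1/K$ of $\mathbb T^d\times\{I\}$, and hence in $\mathbb T^d\times B$. After undoing the scaling, its normal form has $|\bar G-A|\le C\eta(I)$.

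**Step 4: volume.** For good $I$, set
$$j(\omega(I))=\frac{1-C_1\eta(I)}{|\det\nabla^2h(I)|},$$
and put $j=0$ elsewhere. Choose $C_1$, and then $\eta_1$, so that $0<j\le|\det\bar G|^{-1}$ at good frequencies.

Fix $\delta>0$. Apply Theorem 1 in the coordinates of Lemma 1, and use Lebesgue's differentiation theorem. For almost every good frequency $\omega$ and all small $r$, the KAM tori with frequencies in $B_r(\omega)$ cover a volume of at least $(1-\delta)\int_{B_r(\omega)}j$.

By Vitali's theorem, countably many disjoint balls of this kind cover almost all good frequencies. Tori belonging to different balls are disjoint. Letting $\delta\to0$, we find that KAM tori cover a volume of at least
$$\int j\,d\omega=\int_{\rm good}(1-C_1\eta(I))\,dI .$$
With (3), this gives
$$1-\rho_{\rm KAM}\le CK^{-1}+C\int_B\min(1,\eta(I))\,dI .$$
Finally, (3) implies $\int_B\min(1,\Lambda^{1/2}\gamma^{-2})\,dI\le C\Lambda^{1/4}$. Take expectations and use (4). The discarded events have probability $O(K^{-\infty})$. ∎

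### 4.4 Breakdown below the critical sample size

Assume the hypotheses of Theorem 3, which force $K\to\infty$. In this subsection put $v=1/(K\tau)$. Then
$$KL\tau^3=1,\qquad\tau\ge K^{\varepsilon/3},\qquad\tau K^{1-d}=\Lambda^{-1/3}\to0.\tag{5}$$

The time $\tau$ is how long the error needs to displace an orbit by one wavelength $1/K$. An unperturbed orbit needs a time of order $K^{d-1}$ to return within one wavelength of its starting point. By (5), the displacement happens first, so the orbit keeps meeting fresh noise.

To make this precise, fix $t_0>0$ with $t_0\sup_B|\omega|<1$, and define
$$\mathcal R_T(I)=K\int_{t_0\le|t|\le T\tau}\big(1+K|\omega(I)t|_{\mathbb T}\big)^{-d-1}dt .$$
For $|t|\ge t_0$, the image of Lebesgue measure on $B$ under $I\mapsto\omega(I)t\in\mathbb T^d$ has bounded density. Hence
$$\int_B\mathcal R_T\,dI\le CT\tau K^{1-d}\to0 .$$
Every subsequence therefore has a further subsequence along which $\mathcal R_T(I)\to0$ for all $T$ and almost every $I$. It suffices to prove Theorem 3 along such subsequences.

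Fix such an action $I_0$, with $\omega=\omega(I_0)$ nonresonant and with the vector $\ell$ of Assumption 1 available. Fix any $\theta_0$, and put $A=\nabla^2h(I_0)$. Introduce
$$t=\tau s,\qquad\theta=\theta_0+\omega\tau s+x/K,\qquad I=I_0+vy .$$
In these variables the learned system has the Hamiltonian
$$\tfrac12y\cdot Ay+O(v|y|^3)+\partial_sS_K(s,x,y)+O(K^{-\infty}),\tag{6}$$
where
$$S_K(s,x,y)=v^{-2}\int_0^sw(\theta_0+\omega\tau r+x/K,\ I_0+vy)\,dr .$$
Put $X_K(s,x)=\nabla_xS_K(s,x,0)$.

**Lemma 5.** *There are exponents $\lambda_0<\frac12<\lambda_1$ with $\lambda_0+\lambda_1>1$ such that the following hold for each $T$, on every bounded set of $(x,y)$.*

*(a) $\nabla_yS_K\to0$ in probability in $C^{\lambda_1}([0,T];C^3)$.*

*(b) $X_K$ converges in law in $C^{\lambda_0}([0,T];C^3)$ to a centered Gaussian field $X$ with*
$$\mathbb E\,X(s,x)X(s',x')^\top=\min(s,s')\int\ell\ell^\top e^{i\ell\cdot(x-x')}\,\varrho(d\ell).\tag{7}$$
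*The positive measure $\varrho$ depends only on $I_0$. It satisfies $\int|\ell|^2d\varrho<\infty$, and its support is a compact neighborhood of $0$ in $\omega^\perp$.*

Let $\binom UY$ be the $2d\times2d$ fundamental matrix of the linearization of (6) along the orbit starting at $(x,y)=(0,0)$.

**Lemma 6.** *This orbit and its fundamental matrix converge in law, uniformly on bounded time intervals, to the solution of*
$$\begin{aligned}x'&=Ay,&dy&=-X(ds,x(s)),\\U'&=AY,&dY&=-dN\,U,\end{aligned}\qquad\quad N(s)=\int_0^sD_xX(dr,x(r)).\tag{8}$$
*The integrals are limits of left Riemann sums. The processes $y$ and $N$ are Brownian motions with the covariances of $X(1,0)$ and $D_xX(1,0)$, respectively.*

These lemmas are proved in Appendices B and C.

*Proof of Theorem 3.* The covariance of $X(1,0)$ is $\int\ell\ell^\top d\varrho$, which is nondegenerate on $\omega^\perp$. Part (ii) follows from Lemma 6 by dominated convergence in $(\theta_0,I_0)$.

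The matrix $N$ is symmetric, because $X$ is a gradient in $x$. For a symmetric matrix $M$, (7) gives
$$\operatorname{Var}\operatorname{tr}(MN(1))=\int(\ell\cdot M\ell)^2\,\varrho(d\ell).$$
This vanishes exactly when the quadratic form $M$ vanishes on $\omega^\perp$. Thus $N$ is a nondegenerate Brownian motion in the span of $\{\ell\ell^\top:\ell\perp\omega\}$. In particular, the path $s\mapsto cs\,\ell\ell^\top$ of Lemma 2(b) lies in the support of its law.

The solution $(U,Y)$ depends continuously on $N$ in the uniform norm. Indeed, $\tilde Y=Y+NU$ satisfies the ordinary system
$$U'=A(\tilde Y-NU),\qquad\tilde Y'=NA(\tilde Y-NU).$$
Since blocking is an open condition, the limiting linear flow is blocking on $[0,1]$ with some probability $p_0>0$. The increments of $N$ on successive unit intervals are independent and identically distributed. So, for $T\in\mathbb N$, at least one of the first $T$ intervals is blocking with probability $1-(1-p_0)^T$.

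This event is open in path space. By Lemma 6, the portmanteau theorem, and Lemma 2(a),
$$\limsup\ \mathbb P\big((\theta_0,I_0)\text{ lies on a primary torus}\big)\le(1-p_0)^T .$$
Let $T\to\infty$, and then integrate over $(\theta_0,I_0)$. This proves (i). ∎

**Remark 1.** By (2), $\mathbb E\|W\|_{H^r}^2\asymp LK^{2r-2}$ for $r\ge1$. The transition therefore occurs when the error has size one in the Sobolev space $H^{3d/2}$. At that point its $H^{2d}$ norm is of order $K^{d/2}$.

## 5 Concluding Remarks

For least-squares HNNs with Fourier features, accuracy and quasi-periodicity require different amounts of data. At fixed noise, $K^{m+1+\varepsilon}$ samples make the vector field uniformly accurate. Most tori are still absent until $n$ reaches the order $K^{m+3d-2}$, and they reappear beyond it. For this random ensemble, the resonance overlap criterion gives the correct threshold up to a constant.

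Several questions are not settled here. We do not treat trained hidden layers or regularized estimators. Theorem 3 excludes primary tori only, and it does not cover larger errors $L>K^{-1-\varepsilon}$. We also do not know whether $\mathbb E\rho$ converges as $K\to\infty$ with $\Lambda$ fixed.

## Appendix A: Proof of Lemma 1

**The linear equation.** By (1), the numbers $\kappa\cdot\varpi$ with $|\kappa|_1\le t$, including $0$, are separated by at least $(1+2t)^{-d}$. Hence
$$\sum_{0<|\kappa|_1\le t}(\kappa\cdot\varpi)^{-2}\le4(1+2t)^{2d}.$$
Integrating against $2\delta e^{-2\delta t}dt$ gives
$$\sum_{\kappa\ne0}e^{-2\delta|\kappa|_1}(\kappa\cdot\varpi)^{-2}\le C\delta^{-2d}\qquad(0<\delta\le1).\tag{9}$$

Let $[f]$ denote the mean of $f$, and let $\mathcal L^{-1}f$ be the mean-zero solution of $\varpi\cdot\nabla g=f-[f]$. Parseval's identity gives $\sum|f_\kappa|^2e^{2(s-\delta)|\kappa|_1}\le\delta^{-d}\|f\|_s^2$. With (9) and the Cauchy–Schwarz inequality,
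$$\sup_{D_{s-2\delta}}|\mathcal L^{-1}f|\le C\delta^{-3d/2}\|f\|_s.\tag{10}$$
Also $|[f]|\le C\|f\|_s$ for $s\ge1$. None of the constants depends on $K$ or $|\varpi|$.

**One step.** Suppose that
$$H=e+a+(\varpi+b)\cdot y+Q,\qquad Q=O(|y|^2),$$
on $D_s\times\{|y|<r\}$, where $1\le s\le2$ and $\frac12\le r\le1$. Suppose that $\|a\|_s,\|b\|_s\le\eta'$ and $|\partial_y^2H-A|\le(2|A^{-1}|)^{-1}$. Put $G=\partial_y^2H(\cdot,0)$, so that $[G]$ has a bounded inverse. Define
$$y_0=c-\nabla\mathcal L^{-1}a,\qquad\tilde b=b+Gy_0,\qquad\chi=-\mathcal L^{-1}\tilde b,$$
where the constant vector $c$ is chosen so that $[\tilde b]=0$.

By (10) and Cauchy's estimate, $y_0$, $\chi$ and $D\chi$ are bounded by $C\delta^{-\nu}\eta'$ on $D_{s-6\delta}$, and so is $\|\tilde b\|_{s-6\delta}$. Here $\nu$ denotes an exponent depending only on $d$. Make the symplectic change of variables
$$x'=x+\chi(x),\qquad y=y_0(x)+(\mathrm{Id}+D\chi(x))^\top y'.$$
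If $\delta^{-\nu-1}\eta'$ is small, its inverse maps $D_{s-7\delta}\times\{|y'|<r-\delta\}$ into the old domain. The map $x'\mapsto x$ is injective, takes values in $D_{s-6\delta}$, and has Jacobian close to one. Composition with it at most doubles $L^2$ norms.

Since $\varpi\cdot y_0+a$ is constant and $D\chi\,\varpi=-\tilde b$, the new coefficients are
$$a_+=b\cdot y_0+Q(x,y_0),\qquad b_+=D\chi\,\tilde b+(\mathrm{Id}+D\chi)\big(\partial_yQ(x,y_0)-Gy_0\big),$$
$$\partial_{y'}^2H_+=(\mathrm{Id}+D\chi)\,\partial_y^2H\,(\mathrm{Id}+D\chi)^\top .$$
By Cauchy's estimate in $y$, both $Q(x,y_0)$ and $\partial_yQ(x,y_0)-Gy_0$ are $O(|y_0|^2)$. Each remaining product has only one factor that is controlled merely in $L^2$. After enlarging $\nu$,
$$\|a_+\|_{s-7\delta}+\|b_+\|_{s-7\delta}\le C\delta^{-\nu}\eta'^2 ,$$
and $\sup|\partial_y^2H-A|$ increases by at most $C\delta^{-\nu}\eta'$.

**Iteration.** Take $\delta_j=2^{-j}/20$ for $j\ge0$. Then $s$ stays above $1.3$ and $r$ above $0.9$. If $\eta_0$ is small, the successive errors $\eta'_j$ decay superexponentially, and $\sum_j\delta_j^{-\nu-2}\eta'_j\le C\eta$. Every step is therefore admissible.

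The transformations differ from the identity in $C^1$ by amounts whose sum is at most $C\eta$. Their compositions converge on $D_1\times\{|y|<\frac12\}$ to a map $\Psi$ of the stated form. In the limit $a=b=0$, and the bound on the Hessian follows by summation. ∎

## Appendix B: Proof of Lemma 5

Constants here may depend on $I_0$, on $T$, and on the bounded set of $(x,y)$.

**Tightness.** Let $|\alpha|+|\beta|\ge1$. Applying $\partial_x^\alpha\partial_y^\beta$ to the integrand of $S_K$ gives derivatives of $W$ of orders between $1$ and $|\alpha|+|\beta|$, with coefficients $O(K^{-|\alpha|}v^{|\beta|})$. Put $\Delta=s'-s>0$. Lemma 4(a) and (5) yield
$$\mathbb E\big|\partial_x^\alpha\partial_y^\beta(S_K(s')-S_K(s))\big|^2\le C\tau^{-2|\beta|}\frac K\tau\iint_{[\tau s,\tau s']^2}\big(1+K|\omega(t-t')|_{\mathbb T}\big)^{-d-1}dt\,dt'.$$
The double integral is at most $\tau^2\Delta^2$. It is also at most $C(1+\mathcal R_T)\tau\Delta/K$. The variance is therefore bounded by
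$$C\tau^{-2|\beta|}\min(\Delta,\,K\tau\Delta^2).$$

Choose $a\in(0,1)$ with $a(1+3/\varepsilon)\le1$. Then $(K\tau)^a\le\tau$ by (5). For $\beta\ne0$, the variance is thus at most $C\tau^{-1}\Delta^{1+a}$.

Gaussian moment bounds, Sobolev embedding in $(x,y)$, and Kolmogorov's criterion now give (a) with $\lambda_1=\frac12+\frac a4$. They also give tightness of $X_K$ with $\lambda_0=\frac12-\frac a8$.

**The covariance.** Write $\theta_t=\theta_0+\omega t$, $z(\theta)=z(\theta,I_0)$, and $J(\theta)=Dz(\theta)$. Then
$$X_K(s,x)=K\tau\int_0^{\tau s}\big(J^\top\nabla W(z)\big)(\theta_t+x/K)\,dt .$$
Consider a finite combination $\mathfrak l(W)=\sum_je_j\cdot X_K(s_j,x_j)$ with real vectors $e_j$. Put
$$M_k=\sum_j\int_0^{\tau s_j}\big(Je_j\,e^{ik\cdot z}\big)(\theta_t+x_j/K)\,dt,\qquad\mu_K=\frac{K^{1-m}}\tau\sum_{k\in\mathbb Z^m}M_kM_k^*\,\delta_{k/K}.$$
This is a positive matrix-valued measure on $\mathbb R^m$. By (2) and (5),
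$$\operatorname{Var}\mathfrak l(W)=(1+o(1))\frac{K^m}P\int_{0<|\xi|\le1}\frac{\xi\cdot\mu_K(d\xi)\,\xi}{|\xi|^2}.\tag{11}$$

Let $\chi\in C_c^\infty(\mathbb R^m)$ and $\check\chi(u)=\int\chi(\xi)e^{i\xi\cdot u}d\xi$. By Poisson summation, $\int\chi\,d\mu_K$ is a sum over pairs $j,l$ of double integrals in $(t,t')$. Their amplitudes are bounded, and their kernel is
$$\frac K\tau\sum_{k'\in\mathbb Z^m}\check\chi\Big(K\big(z(\theta_t+x_j/K)-z(\theta_{t'}+x_l/K)+2\pi k'\big)\Big).$$
Its absolute value is at most $CK\tau^{-1}(1+K|\omega(t-t')|_{\mathbb T})^{-d-1}$. The region $|t-t'|\ge t_0$ therefore contributes $O(\mathcal R_T)\to0$.

In the remaining region put $t'=t+r/K$. The integrand is dominated by $C(1+|r|)^{-d-1}$. For fixed $r$, the sum over $k'$ differs from $\check\chi(J(\theta_t)(x_j-x_l-\omega r))$ by $o(1)$, uniformly in $t$. Since $\tau\to\infty$ and $\omega$ is nonresonant, the average over $t$ converges to an integral over $\theta$. Hence
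$$\int\chi\,d\mu_K\to\sum_{j,l}\min(s_j,s_l)\int_{\mathbb T^d}Je_j(Je_l)^\top\int_{\mathbb R}\check\chi\big(J(x_j-x_l-\omega r)\big)\,dr\,d\theta .$$
The inner integral equals
$$\frac{2\pi}{|J\omega|}\int_{(J\omega)^\perp}\chi(\xi)\,e^{i\xi\cdot J(x_j-x_l)}\,d\xi .$$

Thus $\mu_K$ converges vaguely. Because $m\ge2$, the limit charges neither the origin nor the unit sphere, and we may pass to the limit in (11). We obtain (7), with $\varrho$ defined by
$$\int g\,d\varrho=\frac{2\pi}{\operatorname{vol}\{|\xi|\le1\}}\int_{\mathbb T^d}\frac1{|J\omega|}\int_{\xi\perp J\omega,\ |\xi|\le1}\frac{g(J^\top\xi)}{|\xi|^2}\,d\xi\,d\theta .$$
Since $J$ is injective, $J^\top$ maps $(J\omega)^\perp$ onto $\omega^\perp$. This gives the stated properties of $\varrho$. The fields are Gaussian, so convergence of covariances and tightness prove (b). ∎

## Appendix C: Proof of Lemma 6

We use Young's estimate in its nonlinear form (Young 1936; Hu and Lê 2017). Write $[\,\cdot\,]_\lambda$ for a Hölder seminorm in time. If $G\in C^\lambda([0,T];C^1)$, $f\in C^{\lambda'}$, and $\lambda+\lambda'>1$, the left Riemann sums for $\int G(dr,f(r))$ converge, and
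$$\Big|\int_s^{s'}G(dr,f(r))-G(s',f(s))+G(s,f(s))\Big|\le C\|G\|\,[f]_{\lambda'}\,|s'-s|^{\lambda+\lambda'}.\tag{12}$$

Put $Z=(x,U)$, $\Pi=(y,Y)$, and $G^0(s,Z)=-(X(s,x),D_xX(s,x)U)$.

**The limit equation.** System (8) reads $Z'=A\Pi$, $d\Pi=G^0(ds,Z)$. With $\tilde\Pi=\Pi-G^0(s,Z)$, it is equivalent to
$$Z'=A(\tilde\Pi+G^0),\qquad\tilde\Pi'=-D_ZG^0\,A(\tilde\Pi+G^0).$$
This is an ordinary differential equation, continuous in $s$ and locally Lipschitz in the unknowns. It has a unique local solution, which is adapted to the filtration of $X$.

Stop $(x,y)$ when it leaves a large ball. By (7), $X$ has independent increments in $s$ and is stationary in $x$. Conditionally on the past, the increment
$$X(r_{j+1},x(r_j))-X(r_j,x(r_j))$$
is therefore centered Gaussian with covariance $(r_{j+1}-r_j)\operatorname{Cov}X(1,0)$. The Riemann sums along the stopped path are exact Gaussian random walks, so their limit is a Brownian motion.

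It follows that $y$ agrees with a Brownian motion up to the stopping time. Since $x'=Ay$, the probability of stopping before time $T$ tends to zero as the ball grows. The solution is global, and $y$ is a Brownian motion. The same argument applied to $D_xX$ identifies $N$. The equation for $(U,Y)$ is linear, so its solution is global too.

**Convergence.** The equations of (6), together with their linearization, have the form
$$dZ=A\Pi\,ds+G^1_K(ds,Z,\Pi),\qquad d\Pi=G^0_K(ds,Z)+G^2_K(ds,Z,\Pi).$$
Here $G^0_K$ is built from $X_K$ as $G^0$ is built from $X$. Every term of $G^1_K$ and $G^2_K$ comes from a $y$-derivative of $S_K$, from the cubic remainder of $h$, or from $R$.

By Lemma 5 and Skorokhod's representation theorem, we may assume that, almost surely and on bounded sets,
$$G^0_K\to G^0\ \text{ in }C^{\lambda_0}([0,T];C^2),\qquad G^1_K,\,G^2_K\to0\ \text{ in }C^{\lambda_1}([0,T];C^1).$$
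Fix such a realization. Choose a ball containing the limit solution on $[0,T]$ in its interior, and stop $(Z_K,\Pi_K)$ when it leaves this ball. Up to that time, (12) gives
$$[Z_K]_{\lambda_1}\le C+o(1)\big([Z_K]_{\lambda_1}+[\Pi_K]_{\lambda_0}\big),$$
$$[\Pi_K]_{\lambda_0}\le C\big(1+[Z_K]_{\lambda_1}\big)+o(1)\big([Z_K]_{\lambda_1}+[\Pi_K]_{\lambda_0}\big).$$
The seminorms are finite for each $K$, so these inequalities bound them uniformly for large $K$.

By (12), the integrals of $G^1_K$ and $G^2_K$ tend to zero. Also by (12), the Riemann sums for $\int G_K^0(dr,Z_K)$ approximate this integral uniformly in $K$. The stopped paths are relatively compact, and every uniform limit point solves (8) up to the limiting exit time. By uniqueness it coincides with the limit solution, which stays inside the ball. Hence, for large $K$, no exit occurs before $T$, and $(Z_K,\Pi_K)$ converges uniformly on $[0,T]$. ∎
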